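# Tight Generalization Bounds for RKHS Weightings of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An RKHS weighting is a predictor obtained by averaging a base predictor against a weight function from a reproducing kernel Hilbert space. The generalization bound introduced with this model requires a number of examples quadratic in the bound $B$ on the norm of the weight function. We show that the model's standing assumption, the finiteness of a moment constant $\kappa$, makes this dependence linear, and we determine the worst case over instantiations up to constant factors. For a Lipschitz loss with a fixed bounded range, the generalization error on $m$ examples is $O(\sqrt{\kappa B/m})$. For $100\le\kappa B\le m$ and a fixed confidence level, the worst-case classification error of a weighting with margin 1 on the whole sample has order
$$\frac{\kappa B}{m}\min\Big\{\sqrt{\log\tfrac{em}{\kappa B}},\ \kappa B\Big\}.$$
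We also prove a tight bound that allows margin errors. Regularized hinge loss minimization avoids the logarithm: on distributions that the class separates with margin 1, its expected error is $O(\kappa B/m)$, which is optimal. All lower bounds use the decision stump instantiation of the model, in a suitable dimension.

## 1 Introduction

The capacity of a class of linear predictors is usually measured by the squared ratio of the radius of the data to the margin. This ratio governs the classical Rademacher, PAC-Bayesian and leave-one-out bounds. For general Hilbert spaces, it cannot be improved.

Dubé and Marchand (2023) proposed the predictors $\Lambda\alpha(x)=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]$, where $\alpha$ has norm at most $B$ in a reproducing kernel Hilbert space (RKHS). Their analysis involves two constants $\theta\le\kappa$. The first is the radius of the embedded data, and gives a generalization bound of order $\theta B/\sqrt m$. The second ensures that the model is well defined, and controls the noise of their gradient descent. They read their bound as suggesting that $B$ should be $o(\sqrt m)$. They also find it loose in experiments, and ask for a tighter one.

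In this paper, we determine how far that bound can be improved in terms of $\theta$, $\kappa$ and $B$. The improvement comes from the larger of the two constants. A finite $\kappa$ confines the embedded data to an ellipsoid with square-summable axes, and the capacity drops from $\theta^2B^2$ to $\min\{\theta^2B^2,\kappa B\}$. For bounded Lipschitz losses, any norm $B=o(m)$ is therefore safe.

Our main result concerns classifiers with a small error $\varepsilon$. For general linear predictors, the capacity is then multiplied by $\log(e/\varepsilon)$. For RKHS weightings, we prove that the right quantity is
$$\min\Big\{\theta^2B^2\log\tfrac e\varepsilon,\quad \kappa B\sqrt{\log\tfrac e\varepsilon},\quad \kappa^2B^2\Big\}.$$
The upper bound holds for every instantiation with finite $\kappa$. An explicit example matches it for all prescribed bounds on $\theta B$ and $\kappa B$ of at least 100, and all $\varepsilon\le1/16$. In particular, the square root of the logarithm is necessary.

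Section 2 fixes the notation, and Section 3 reviews earlier bounds. Section 4 establishes the properties of the model that we need. We prove the upper bounds in Section 5 and the lower bounds in Section 6. Two technical lemmas are proved in the appendix.

## 2 Basic notions

### 2.1 RKHS weightings of functions

An *instantiation* $(\mathcal W,K,p,\phi)$ consists of a parameter space, a kernel on it with RKHS $\mathcal H$, a distribution on it, and a base predictor $\phi:\mathcal W\times\mathcal X\to\mathbb R$. Define
$$\kappa^2:=\sup_x\mathbb E_{w\sim p}\big[K(w,w)\phi(w,x)^2\big],\qquad \psi(x):=\mathbb E_{w\sim p}[\phi(w,x)K(w,\cdot)],\qquad \theta:=\sup_x\|\psi(x)\|_{\mathcal H}.$$
When $\kappa$ is finite, Theorem 4 of Dubé and Marchand (2023) and its proof give $\theta\le\kappa$ and
$$\Lambda\alpha(x):=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]=\langle\alpha,\psi(x)\rangle_{\mathcal H}.$$
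We write $\mathcal H_B$ for the closed ball of radius $B>0$ in $\mathcal H$.

### 2.2 Machine learning

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,1\}$, and $S=((x_i,y_i))_{i=1}^m$ a sample. For $h:\mathbb R\to\mathbb R$, we denote
$$L^h_{\mathcal D}(\alpha):=\mathbb E_{(x,y)\sim\mathcal D}\,h(y\Lambda\alpha(x)),\qquad L^h_S(\alpha):=\frac1m\sum_{i=1}^m h(y_i\Lambda\alpha(x_i)).$$
The classification error $L^{01}$ corresponds to $h(z)=\mathbb 1[z\le0]$. The margin error $L^{\rm mar}$ corresponds to $h(z)=\mathbb 1[z<1]$. Other margins are obtained by rescaling $\alpha$. Logarithms are natural, and $c,C$ denote positive universal constants whose values may change between occurrences.

### 2.3 Assumptions

**Assumption 1 (A1).** The space $\mathcal H$ is separable, $K$ and $\phi$ are measurable, and $\theta B\le a$ and $\kappa B\le b$ for some numbers $1\le a\le b<\infty$.

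**Assumption 2 (A2).** The sample $S$ is drawn from $\mathcal D^m$.

**Assumption 3 (A3).** The loss $\ell:\mathbb R\to[0,M]$ is $\rho$-Lipschitz, with $M,\rho>0$.

Our bounds are expressed with
$$d:=\min\{a^2,b\},\qquad \Delta(\varepsilon):=\min\Big\{a^2\log\tfrac e\varepsilon,\ b\sqrt{\log\tfrac e\varepsilon},\ b^2\Big\}\quad(0<\varepsilon\le1).\tag{1}$$
The function $\Delta$ is nonincreasing, and $\Delta(1)=d$. If nothing is known about $\theta$, one can take $a=b$, so that $d=b$.

## 3 Previous work

Under A1–A3, Theorem 10 of Dubé and Marchand (2023) states that, with probability at least $1-\delta$, all $\alpha\in\mathcal H_B$ satisfy
$$L^\ell_{\mathcal D}(\alpha)\le L^\ell_S(\alpha)+\frac{2\rho a}{\sqrt m}+M\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{2}$$
Our comparisons refer to that preprint. We have not consulted the later article of Dubé, Marchand and LeBlanc (2026).

The sharpest uniform margin bound for linear predictors is due to Larsen and Schalburg (2025). In our notation, with $\hat\varepsilon=L_S^{\rm mar}(\alpha)$ and $a^2\le m$, it reads
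$$L^{01}_{\mathcal D}(\alpha)\le\hat\varepsilon+C\sqrt{\frac{\hat\varepsilon\,(a^2\log(e/\hat\varepsilon)+\log(e/\delta))}{m}}+C\,\frac{a^2\log(em/a^2)+\log(e/\delta)}{m}.\tag{3}$$
It matches the lower bound of Grønlund, Kamma and Larsen (2020) for general linear classes. On separable data, the maximum margin classifier does better, with error of order $a^2/m$ (Vapnik and Chapelle, 2000; Hanneke and Kontorovich, 2021, 2026).

Other bounds depend on the spectrum of the data distribution (e.g. Blanchard, Bousquet and Massart, 2008). The closest to ours is that of Sabato, Srebro and Tishby (2013). Up to logarithmic factors in $m$, they bound the generalization error of the ramp loss by $\sqrt{k/m}$, where $k$ is their margin-adapted dimension. Lemma 1 below implies $k\le\lceil b\rceil$. Once that lemma is available, their theorem therefore gives the ramp loss case of our Theorem 5 up to logarithms. Our contribution is to find the exact orders, including the dependence (1) on the error level.

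## 4 Properties of the model

### 4.1 Geometry of the embedded data

**Lemma 1** *Assume A1. There are orthonormal vectors $e_j\in\mathcal H$, numbers $\sigma_j>0$ and functions $u_j:\mathcal X\to\mathbb R$, for finitely or countably many $j\ge1$, such that*
$$\psi(x)=\sum_j\sigma_ju_j(x)e_j,\qquad\sum_j\sigma_j^2\le1,\qquad\sum_ju_j(x)^2\le\kappa^2.$$
*Moreover, for any $k$ examples and any orthogonal projection $\Pi$ in $\mathcal H$, the Gram matrix $G$ of the vectors $y_i\Pi\psi(x_i)$ satisfies $\operatorname{tr}G^{1/2}\le\kappa\sqrt k$.*

**Proof** Define $J:\mathcal H\to L^2(p)$ by $J\alpha(w):=\alpha(w)/\sqrt{K(w,w)}$. Where $K(w,w)=0$, every $\alpha$ vanishes, and we set $J\alpha(w):=0$. For any orthonormal basis $(e'_i)$ of $\mathcal H$, we have $\sum_ie_i'(w)^2=K(w,w)$. So $J$ has Hilbert–Schmidt norm at most 1, and has a singular value decomposition $J\alpha=\sum_j\sigma_j\langle\alpha,e_j\rangle f_j$ with $\sum_j\sigma_j^2\le1$.

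The function $\varphi_x(w):=\sqrt{K(w,w)}\,\phi(w,x)$ has norm at most $\kappa$ in $L^2(p)$, and $\Lambda\alpha(x)=\langle J\alpha,\varphi_x\rangle$. Setting $u_j(x):=\langle f_j,\varphi_x\rangle$ gives the first claim, by Bessel's inequality.

Next, $\operatorname{tr}G^{1/2}$ is the nuclear norm of the operator with columns $y_i\Pi\psi(x_i)$. This operator is the sum of the rank one operators $\sigma_j\Pi e_j\otimes(y_iu_j(x_i))_{i\le k}$. By the triangle and Cauchy–Schwarz inequalities,
$$\operatorname{tr}G^{1/2}\le\sum_j\sigma_j\Big(\sum_iu_j(x_i)^2\Big)^{1/2}\le\kappa\sqrt k.\qquad\blacksquare$$

From now on, we write $\alpha_j:=\langle\alpha,e_j\rangle$.

### 4.2 Randomizing the predictor

PAC-Bayesian margin bounds add Gaussian noise to the weight vector, at a cost in relative entropy that is quadratic in its norm (Langford and Shawe-Taylor, 2002; McAllester, 2003). Here we can add the noise to $J\alpha$ instead. With a prior wider than the posterior, the cost becomes linear. Denote $d(s):=\min\{a^2/s^2,\ b/s\}$.

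**Lemma 2** *Assume A1 and let $s>0$. There are predictors $F_\omega$, a distribution $P$ on the index $\omega$, and distributions $Q_\alpha$ for $\alpha\in\mathcal H_B$, such that $\mathrm{KL}(Q_\alpha\|P)\le d(s)/2$ and, for every $x$, the law of $F_\omega(x)$ under $Q_\alpha$ is $\mathcal N(\Lambda\alpha(x),s^2)$.*

**Proof** We give one construction for each term of $d(s)$.

For the term $b/s$, add a coordinate $u_0(x)\ge0$ such that $\sum_{j\ge0}u_j(x)^2=b^2/B^2$, and set $\sigma_0=\alpha_0=0$. Let $F_\omega(x):=\sum_{j\ge0}\omega_ju_j(x)$, or 0 if the series diverges. With $t:=sB/b$ and $r_j:=2B\sigma_j^2/t$, take
$$Q_\alpha:=\bigotimes_j\mathcal N(\sigma_j\alpha_j,t^2),\qquad P:=\bigotimes_j\mathcal N\big(0,t^2(1+r_j)\big).$$
Under $Q_\alpha$, the series converges almost surely and has the required law. The function $\log(1+r)-r/(1+r)$ vanishes at 0 and has derivative $r/(1+r)^2\le1/4$. Therefore
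$$\begin{aligned}\mathrm{KL}(Q_\alpha\|P)&=\frac12\sum_{j\ge1}\Big[\log(1+r_j)-\frac{r_j}{1+r_j}+\frac{\sigma_j^2\alpha_j^2}{t^2(1+r_j)}\Big]\\&\le\sum_{j\ge1}\Big[\frac{B\sigma_j^2}{4t}+\frac{\alpha_j^2}{4Bt}\Big]\le\frac B{2t}=\frac b{2s}.\end{aligned}$$

For the term $a^2/s^2$, use the features $\sigma_ju_j(x)$, padded in the same way to norm $a/B$. With $t:=sB/a$, take $Q_\alpha:=\bigotimes_j\mathcal N(\alpha_j,t^2)$ and $P:=\bigotimes_j\mathcal N(0,t^2)$. The relative entropy is at most $B^2/(2t^2)=a^2/(2s^2)$. ∎

For a bounded measurable $h$, denote $h_s(z):=\mathbb E\,h(z+s\xi)$, where $\xi\sim\mathcal N(0,1)$. The next lemma is the standard PAC-Bayesian argument (see Catoni, 2007), applied to Lemma 2.

**Lemma 3** *Assume A1, A2 and let $s>0$.*

*(i) If $h$ takes values in an interval of length $R$, then*
$$\mathbb E\sup_{\alpha\in\mathcal H_B}\big(L_{\mathcal D}^{h_s}(\alpha)-L_S^{h_s}(\alpha)\big)\le\frac R2\sqrt{\frac{d(s)}m}.$$

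*(ii) If $h$ takes values in $[0,1]$ and $\eta>0$, then with probability at least $1-\delta$, all $\alpha\in\mathcal H_B$ satisfy*
$$L_{\mathcal D}^{h_s}(\alpha)-L_S^{h_s}(\alpha)\le\frac\eta2L_{\mathcal D}^{h_s}(\alpha)+\frac{d(s)/2+\log(1/\delta)}{\eta m}.$$

**Proof** Let $U_{\mathcal D}(\omega)$ and $U_S(\omega)$ be the true and empirical means of $h(yF_\omega(x))$. Their averages under $Q_\alpha$ are $L_{\mathcal D}^{h_s}(\alpha)$ and $L_S^{h_s}(\alpha)$. For any bounded $f$, the change of measure inequality gives
$$\sup_{\alpha\in\mathcal H_B}\mathbb E_{Q_\alpha}f\le d(s)/2+\log\mathbb E_Pe^f.$$

For (i), take $f=\eta m(U_{\mathcal D}-U_S)$. Hoeffding's lemma gives $\mathbb E_Se^f\le e^{m\eta^2R^2/8}$. By Jensen's inequality, the expected supremum in (i) is at most $d(s)/(2\eta m)+\eta R^2/8$. Optimizing over $\eta$ gives the claim.

For (ii), take $f=\eta m((1-\eta/2)U_{\mathcal D}-U_S)$. Since $e^{-\eta v}\le1-(\eta-\eta^2/2)v$ for $v\in[0,1]$, we have $\mathbb E_Se^f\le1$. We conclude by applying Markov's inequality to $\mathbb E_Pe^f$. ∎

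### 4.3 The decision stump instantiation

Our lower bounds use Instantiation 2 of Dubé and Marchand (2023), with both width parameters equal to 1. We call it $\mathcal I_n$. It has $\mathcal X=\mathbb R^n$, $\mathcal W=\{1,\dots,n\}\times\mathbb R$, $p=\mathcal U(\{1,\dots,n\})\times\mathcal N(0,1)$, and
$$K(u,w)=\mathbb 1[u_1=w_1]\,e^{-(u_2-w_2)^2/2},\qquad\phi(w,x)=\operatorname{sign}(x_{w_1}-w_2).$$

**Lemma 4** *The instantiation $\mathcal I_n$ has $\kappa=1$ and $\theta\le1/\sqrt n$. For every $v\in\mathbb R^n$, there is $\alpha\in\mathcal H$ with $\|\alpha\|_{\mathcal H}\le2\|v\|_2$ and $\Lambda\alpha(x)=\langle v,x\rangle/n$ for all $x\in\{-1,0,1\}^n$.*

**Proof** The value of $\kappa$ is immediate, and $\|\psi(x)\|^2\le\mathbb E_{u,w\sim p}K(u,w)\le1/n$. The functions $K_j:=K((j,0),\cdot)$ are orthonormal, and
$$\Lambda K_j(x)=\frac1{n\sqrt{2\pi}}\int e^{-t^2}\operatorname{sign}(x_j-t)\,dt=\frac{\operatorname{erf}(x_j)}{\sqrt2\,n}.$$
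Take $\alpha:=\frac{\sqrt2}{\operatorname{erf}(1)}\sum_jv_jK_j$, and note that $\sqrt2/\operatorname{erf}(1)<2$. ∎

## 5 Theoretical guarantees

### 5.1 Bounding the generalization error of Lipschitz losses

We begin with the direct improvement of Equation (2). The proof chains PAC-Bayesian bounds across scales, in the spirit of Audibert and Bousquet (2007).

**Theorem 5** *Assume A1, A2, A3. Then*
$$\mathbb E\sup_{\alpha\in\mathcal H_B}\big(L^\ell_{\mathcal D}(\alpha)-L^\ell_S(\alpha)\big)\le\frac{\min\{2\rho a,\ 3\sqrt{M\rho b}\}}{\sqrt m}.$$
*With probability at least $1-\delta$, the supremum exceeds the right-hand side by at most $M\sqrt{\log(1/\delta)/(2m)}$.*

**Proof** The first term follows from symmetrization and contraction, as for Equation (2). The last claim is McDiarmid's inequality.

For the second term, let $s_j:=2^{-j}M/(7\rho)$ and $h^j:=\ell-\ell_{\sqrt3s_j}$. Gaussian variances add, so $(h^j)_{s_j}=\ell_{s_j}-\ell_{s_{j-1}}$. This gives the uniformly convergent expansion
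$$\ell=\ell_{s_0}+\sum_{j\ge1}(h^j)_{s_j}.$$
Also, $|h^j|\le\sqrt3\rho s_j\mathbb E|\xi|\le1.4\rho s_j$. Applying Lemma 3(i) to each term bounds the expected supremum by
$$\frac12\sqrt{\frac bm}\Big(\frac M{\sqrt{s_0}}+2.8\rho\sum_{j\ge1}\sqrt{s_j}\Big)\le\frac12\sqrt{\frac bm}\Big(\frac M{\sqrt{s_0}}+7\rho\sqrt{s_0}\Big)=\sqrt{\frac{7M\rho b}m}.\qquad\blacksquare$$

For example, clipping the predictions to $[-1,1]$ gives the square loss $(1-z)^2$ the constants $M=\rho=4$. Its generalization error then vanishes whenever $\kappa B=o(m)$.

### 5.2 Bounding the classification error using margins

The next theorem is our main upper bound. From Larsen and Schalburg (2025), we borrow the idea of treating the error of the randomization as a loss with a very small Lipschitz constant.

**Theorem 6** *Assume A1, A2. With probability at least $1-\delta$, every $\alpha\in\mathcal H_B$ with $\varepsilon:=L^{01}_{\mathcal D}(\alpha)>0$ satisfies*
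$$\varepsilon\le L_S^{\rm mar}(\alpha)+27\sqrt{\frac{\varepsilon\,(\Delta(\varepsilon)+\log(1/\delta))}m}.$$

**Proof** We treat the first two terms of $\Delta$ together, and then the third.

*First two terms.* Fix an integer $k\ge1$ and let $s:=1/\sqrt{8k}$. Define $g(z):=\Pr[z+s\xi\le1/2]$. This function is decreasing, and
$$q:=g(1)=1-g(0)\le e^{-k}/2.$$
Let $\bar g$ be $g$ clipped to $[q,1-q]$, and set
$$f:=\frac{\bar g-q}{1-2q},\qquad r:=\bar g-g.$$
Then $\mathbb 1[z\le0]\le f(z)\le\mathbb 1[z<1]$. The remainder $r$ vanishes on $[0,1]$ and satisfies $|r|\le q$. Outside $[0,1]$, we have $|r'|\le|g'(1)|=\sqrt{4k/\pi}\,e^{-k}\le e^{-k/2}$. So $r+q$ satisfies A3 with $M=\rho=e^{-k/2}$.

Denote
$$D_k:=\min\{a^2k,b\sqrt k\},\qquad\delta_k:=\frac\delta{8k^2},\qquad A_k:=4D_k+\log\frac1{\delta_k},$$
as well as $\tau:=\sqrt{e^{-k}A_k/m}$ and $\eta:=e^k\tau$. Note that $d(s)/2\le4D_k$, that $d\le D_k$, and that $A_k/(\eta m)=\tau$. With probability at least $1-2\delta_k$, the following hold on all of $\mathcal H_B$:
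$$\begin{aligned}L^g_{\mathcal D}-L^g_S&\le\tfrac\eta2L^g_{\mathcal D}+\tau,&&\text{(Lemma 3(ii))}\\L^r_{\mathcal D}-L^r_S&\le3\tau.&&\text{(Theorem 5)}\end{aligned}$$
Add these inequalities. We have $g+r=(1-2q)f+q$ and $g\le(1-2q)f+2q$, and also $\eta q\le\tau/2$. Hence
$$\Big(1-\frac\eta2\Big)L^f_{\mathcal D}\le L^f_S+\frac{4.5\,\tau}{1-2q}\le L_S^{\rm mar}+8\tau.\tag{4}$$
Since $\sum_k2\delta_k\le\delta/2$, Equation (4) holds for all $k$ with probability at least $1-\delta/2$.

Given $\alpha$, choose $k$ such that $e^{-k}<\varepsilon\le e^{1-k}$. Then $(1-\eta/2)\varepsilon\le L_S^{\rm mar}(\alpha)+8\tau$. This follows from Equation (4) if $\eta\le2$, and is trivial otherwise. As $\eta\varepsilon/2\le e\tau/2$, we obtain
$$\varepsilon\le L_S^{\rm mar}(\alpha)+10\tau\le L_S^{\rm mar}(\alpha)+10\sqrt{\varepsilon A_k/m}.$$
Finally, $\log(8k^2)\le3\sqrt k\le3D_k$, so $A_k\le7D_k+\log(1/\delta)$. Since $k\le\log(e/\varepsilon)$ and $10\sqrt7<27$, the claim holds for the first two terms of $\Delta$.

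*Third term.* We use the Gaussian proof of the dual Sudakov inequality (see Ledoux and Talagrand, 1991, Section 3.3). For a sequence $\omega$, let $|\omega|_\sigma^2:=\sum_j\sigma_j^2\omega_j^2$, and identify $\alpha$ with $(\alpha_j)$. Let $R:=B/(3b)$, and suppose that $N$ elements of $\mathcal H_B$ have pairwise $|\cdot|_\sigma$-distances greater than $R$. The closed balls of radius $R/2$ around them are disjoint.

Under $\bigotimes_j\mathcal N(0,R^2/8)$, the ball of radius $R/2$ around 0 has measure at least $1/2$, by Markov's inequality. By the Cameron–Martin formula and the symmetry of this ball, each of the $N$ translates has measure at least $\frac12e^{-4B^2/R^2}$. Thus $N\le2e^{36b^2}$.

Take a maximal such family. By Lemma 1, every $\alpha\in\mathcal H_B$ has some $\beta$ in the family with $\sup_x|\Lambda\alpha(x)-\Lambda\beta(x)|\le\kappa R\le1/3$. Consequently,
$$\mathbb 1[y\Lambda\alpha(x)\le0]\le\mathbb 1[y\Lambda\beta(x)\le1/2]\le\mathbb 1[y\Lambda\alpha(x)<1].$$
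Let $\pi_\beta$ and $\hat\pi_\beta$ be the true and empirical means of the middle indicator, and let $A:=36b^2+\log(4/\delta)$. By the Chernoff and union bounds, with probability at least $1-\delta/2$, every $\beta$ in the family satisfies $\hat\pi_\beta\ge\pi_\beta-\sqrt{2\pi_\beta A/m}$. The positive part of the right-hand side is nondecreasing in $\pi_\beta$, and $\pi_\beta\ge\varepsilon$. Therefore $L_S^{\rm mar}(\alpha)\ge\varepsilon-\sqrt{2\varepsilon A/m}$. We conclude with $A\le38b^2+\log(1/\delta)$. ∎

The following form can be compared directly with Equation (3).

**Corollary 7** *Assume A1, A2 and $m\ge d$. With probability at least $1-\delta$, every $\alpha\in\mathcal H_B$ satisfies*
$$L^{01}_{\mathcal D}(\alpha)\le\hat\varepsilon+C\sqrt{\frac{\hat\varepsilon\,(\Delta(\hat\varepsilon)+\log(1/\delta))}m}+C\,\frac{\Delta(d/m)+\log(1/\delta)}m,$$
*where $\hat\varepsilon:=L_S^{\rm mar}(\alpha)$, and the middle term is 0 if $\hat\varepsilon=0$.*

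**Proof** We may suppose that $\varepsilon:=L^{01}_{\mathcal D}(\alpha)$ exceeds both $\hat\varepsilon$ and $d/m$. If $\varepsilon\le2\hat\varepsilon$, use $\Delta(\varepsilon)\le\Delta(\hat\varepsilon)$ in Theorem 6. Otherwise, that theorem gives $\varepsilon\le54^2(\Delta(\varepsilon)+\log(1/\delta))/m$, and $\Delta(\varepsilon)\le\Delta(d/m)$. ∎

**Remark.** The radius can be chosen after seeing the data. Apply Theorem 6 with $B=2^j/\theta$, $a=2^j$, $b=\kappa B$ and confidence parameter $\delta/(2(j+1)^2)$, for all $j\ge0$. Since $\log(2(j+1)^2)\le2^{j+1}\le2\Delta(\varepsilon)$, only the constant changes.

### 5.3 Leave-one-out analysis of regularized learning

Theorem 6 covers every learning algorithm. For two natural ones, the logarithm can be removed. Let $V$ be a closed subspace of $\mathcal H$, fixed independently of $S$, and define
$$\hat\alpha:=\operatorname*{argmin}_{\alpha\in V}\ L^\ell_S(\alpha)+\frac\lambda2\|\alpha\|_{\mathcal H}^2.\tag{5}$$
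With $\ell(z)=\frac12(1-z)^2$ and $V$ spanned by sampled functions $K(w_t,\cdot)$, this is the least squares fit (Algorithm 3) of Dubé and Marchand (2023).

For the hinge loss, we need a fact about leave-one-out errors. Given finitely many vectors $\psi_j$ in a Hilbert space and $U>0$, let $\alpha$ minimize
$$\tfrac12\|\alpha\|^2+U\sum_j(1-\langle\alpha,\psi_j\rangle)_+.$$
Let $\alpha^i$ be the minimizer when term $i$ is removed. The optimality conditions give $\alpha=\sum_j\mu_j\psi_j$, where
$$0\le\mu_j\le U,\qquad\mu_j=U\ \text{ if }\langle\alpha,\psi_j\rangle<1,\qquad\mu_j=0\ \text{ if }\langle\alpha,\psi_j\rangle>1.\tag{6}$$

**Lemma 8** *Let $I$ be a nonempty set of indices $i$ satisfying $\langle\alpha^i,\psi_i\rangle\le0$ and $\mu_i\le U/2$. Let $G$ be the Gram matrix of $(\psi_i)_{i\in I}$. Then $\det G\cdot\prod_{i\in I}\mu_i\ge1$.*

(The proof is in the appendix.) The case $|I|=1$ is the inequality behind the radius-margin bound (Vapnik and Chapelle, 2000). The general case says that the errors jointly span a large volume, which Lemma 1 limits.

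**Theorem 9** *Assume A1, A2. Let $\ell(z)$ be either $(1-z)_+$ or $\frac12(1-z)^2$, and let $\lambda=d/(B^2m)$. Then the solution of Equation (5) satisfies*
$$\mathbb E\,L^{01}_{\mathcal D}(\hat\alpha)\le8\inf_{\beta\in V\cap\mathcal H_B}L^\ell_{\mathcal D}(\beta)+\frac{5d}{m+1}.$$

**Proof** Draw $m+1$ examples, and let $\psi_j$ be the projection of $y_j\psi(x_j)$ on $V$. Call $i$ an *error* if the solution learned from the other $m$ examples misclassifies example $i$. By exchangeability, the expected number of errors is $(m+1)\mathbb E L^{01}_{\mathcal D}(\hat\alpha)$. Fix $\beta\in V\cap\mathcal H_B$, and let $\Xi:=\sum_j\ell(\langle\beta,\psi_j\rangle)$. It suffices to show that there are at most $8\Xi+5d$ errors.

*Hinge loss.* We are in the setting of Lemma 8, with $U=1/(\lambda m)=B^2/d$. Let $\Sigma:=\sum_j\mu_j$. Equation (6) gives $\|\alpha\|^2=\sum_j\mu_j\langle\alpha,\psi_j\rangle\le\Sigma$. Since $1\le z+\ell(z)$,
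$$\Sigma\le\langle\alpha,\beta\rangle+U\Xi\le\Sigma/2+B^2/2+U\Xi,$$
so $\Sigma\le B^2+2U\Xi$.

Let $I$ be the set of errors with $\mu_i\le U/2$, and denote $k:=|I|$ and $v:=\sum_{i\in I}\mu_i/B^2$. Lemma 8 for singletons gives $k\le a^2v$. If $k\ge1$, we also have
$$\begin{aligned}1&\le\Big(\det G\prod_{i\in I}\mu_i\Big)^{1/(2k)}&&\text{(Lemma 8)}\\&\le\frac{\operatorname{tr}G^{1/2}}k\sqrt{\frac{B^2v}k}&&\text{(AM–GM)}\\&\le\frac{b\sqrt v}k.&&\text{(Lemma 1)}\end{aligned}$$
Hence $k\le\min\{a^2v,b\sqrt v\}\le d(2v+1)$. The other errors number at most $(2/U)(\Sigma-B^2v)$. The total is at most $2d\Sigma/B^2+d\le4\Xi+3d$.

*Square loss.* Let $\nu:=\lambda m=d/B^2$, and let $\alpha$ minimize $\sum_j(1-\langle\alpha,\psi_j\rangle)^2+\nu\|\alpha\|^2$. Define the leverages
$$h_i:=\Big\langle\psi_i,\Big(\sum_j\psi_j\otimes\psi_j+\nu\,\mathrm{Id}\Big)^{-1}\psi_i\Big\rangle.$$
By the Sherman–Morrison formula, the leave-one-out residual of example $i$ is $(1-\langle\alpha,\psi_i\rangle)/(1-h_i)$. It is at least 1 for an error. An error therefore has $1-\langle\alpha,\psi_i\rangle\ge1/2$ or $h_i>1/2$. Comparing $\alpha$ with $\beta$ shows that the first case occurs at most $4(2\Xi+\nu B^2)=8\Xi+4d$ times.

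If $d=a^2$, the second case never occurs, because $h_i\le\theta^2/(\theta^2+\nu)\le1/2$. Otherwise $d=b$. Suppose that the second case occurs for $k$ indices, with Gram matrix $G$. Removing the other vectors can only increase these leverages, so
$$\frac k2\le\operatorname{tr}\big(G(G+\nu\,\mathrm{Id})^{-1}\big)\le\frac{\operatorname{tr}G^{1/2}}{2\sqrt\nu}\le\frac{\kappa\sqrt k}{2\sqrt\nu}.$$
Thus $k\le\kappa^2/\nu\le d$. ∎

## 6 Lower bounds

We say that $\mathcal D$ is *separable* if some $\beta\in\mathcal H_B$ has $L^{\rm mar}_{\mathcal D}(\beta)=0$. For $k$ a power of two, $\mathbf h_1,\dots,\mathbf h_k\in\{-1,1\}^k$ denote the orthogonal rows of a Hadamard matrix.

### 6.1 Tightness of the margin bound

As in Grønlund, Kamma and Larsen (2020), the bad classifier places its mistakes on points that the sample underrepresents. The difficulty is to do so with a small $\kappa B$. We use $k$ orthogonal blocks of $N$ codewords, each block having dimension $O(\log N)$. Choosing one point per block then offers $N^k$ possibilities for a norm of only $O(k\sqrt{\log N})$. This is the source of the square root.

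We need the following lemma, whose proof is in the appendix.

**Lemma 10** *Consider $m$ independent draws and $N\ge16$ disjoint cells, each of probability $q>0$. Let $\nu:=mq$, and let $Y$ be the smallest of the $N$ cell counts. Then*
$$\nu-\mathbb EY\ge\tfrac14\min\{\nu,\sqrt{\nu\log N}\}.$$
*If $\nu\le\frac14\log N$, then also $\Pr[Y=0]\ge3/4$.*

**Theorem 11** *Let $100\le a\le b$ and $0<\varepsilon\le1/16$. There are $n$ and $B$ for which $\mathcal I_n$ satisfies A1, and a separable distribution $\mathcal D$, such that the following hold under A2.*

*(i) For every $m$,*
$$\mathbb E\max_{\alpha\in\mathcal H_B:\ L^{01}_{\mathcal D}(\alpha)=\varepsilon}\big(\varepsilon-L_S^{\rm mar}(\alpha)\big)\ge c\min\Big\{\varepsilon,\sqrt{\frac{\varepsilon\Delta(\varepsilon)}m}\Big\}.$$

*(ii) If $m\varepsilon\le c\Delta(\varepsilon)$, then with probability at least $1/2$, some $\alpha\in\mathcal H_B$ has $L_S^{\rm mar}(\alpha)=0$ and $L^{01}_{\mathcal D}(\alpha)\ge\varepsilon/2$.*

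**Proof** *Parameters.* Let
$$t:=\big\lfloor\min\{\log_{16}(1/\varepsilon),\ (b/100)^2\}\big\rfloor\ge1.$$
Let $k\ge1$ be the largest power of two not exceeding $\min\{a^2/200,\ b/(100\sqrt t)\}$. Set
$$N:=16^t,\qquad r:=25t,\qquad n:=2rk,\qquad B:=100k\sqrt t.$$
By Lemma 4, $\kappa B\le b$ and $\theta^2B^2\le B^2/n=200k\le a^2$, so A1 holds. Also, $t\ge c\min\{\log(e/\varepsilon),b^2\}$, and therefore
$$k\log N\ge c\min\{a^2t,\ b\sqrt t\}\ge c\Delta(\varepsilon).\tag{7}$$

*Points and predictors.* Choose $\mathbf c_1,\dots,\mathbf c_N\in\{-1,1\}^r$ with pairwise inner products at most $r/2$. A greedy choice succeeds: by Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-r/8}<1/N$ of the cube. Let $\mathbf c_0:=0$, and let $\mathbf 1\in\mathbb R^r$ be the vector of ones. For $1\le i\le k$, $0\le j\le N$ and $\mathbf j=(j_1,\dots,j_k)\in\{0,\dots,N\}^k$, define
$$x_{ij}:=\mathbf h_i\otimes(\mathbf 1,\mathbf c_j),\qquad v_{\mathbf j}:=\sum_{i=1}^k\mathbf h_i\otimes(6\cdot\mathbf 1,\,-8\mathbf c_{j_i}).$$
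We have $\|v_{\mathbf j}\|_2^2\le100rk^2=B^2/4$. Lemma 4 therefore provides $\alpha_{\mathbf j}\in\mathcal H_B$ with
$$\Lambda\alpha_{\mathbf j}(x_{ij})=3-\frac4r\langle\mathbf c_{j_i},\mathbf c_j\rangle.$$
This value is $-1$ if $j=j_i\ge1$, and at least 1 otherwise.

*Distribution.* All labels are $+1$. Each $x_{ij}$ with $j\ge1$ has mass $\varepsilon/k$, and $x_{1,0}$ has the remaining mass $1-N\varepsilon\ge0$. The choice $\mathbf j=0$ shows that $\mathcal D$ is separable. Let $m_{ij}$ count the occurrences of $x_{ij}$ in $S$, and let $\nu:=m\varepsilon/k$.

*Claim (i).* If all $j_i\ge1$, then $L^{01}_{\mathcal D}(\alpha_{\mathbf j})=\varepsilon$ and $L_S^{\rm mar}(\alpha_{\mathbf j})=\frac1m\sum_im_{ij_i}$. Choose the least frequent such point in each block. By Lemma 10, the expected gap is
$$\frac1m\sum_{i=1}^k\Big(\nu-\mathbb E\min_{j\ge1}m_{ij}\Big)\ge\frac14\min\Big\{\varepsilon,\sqrt{\frac{\varepsilon k\log N}m}\Big\}.$$
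Equation (7) gives the claim.

*Claim (ii).* For a small enough constant in the hypothesis, Equation (7) gives $\nu\le\frac14\log N$. Each block then has an unobserved point with $j\ge1$, with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least half of the blocks have one. Let $j_i$ select such a point in those blocks, and let $j_i=0$ in the others. Then $\alpha_{\mathbf j}$ has no margin error on $S$, and its true error is at least $\varepsilon/2$. ∎

The constant label is only a convenience. Replacing $(x,1)$ by $(-x,-1)$ with probability $1/2$ balances the classes and leaves the margins of every $\alpha_{\mathbf j}$ unchanged.

The expectation in (i) is at most $\varepsilon$. Integrating Theorem 6 over $\delta$ shows that it is also at most $C\sqrt{\varepsilon\Delta(\varepsilon)/m}$. The two theorems therefore match. The last term of Corollary 7 is tight as well.

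**Corollary 12** *Let $100\le a\le b$ and $m\ge d$. There are $\mathcal I_n$ and $B$ satisfying A1, and a separable $\mathcal D$, with the following property. With probability at least $1/2$ over $S\sim\mathcal D^m$, some $\alpha\in\mathcal H_B$ has $L_S^{\rm mar}(\alpha)=0$ and $L^{01}_{\mathcal D}(\alpha)\ge c\,\Delta(d/m)/m$.*

**Proof** Let $v:=m/d\ge1$ and $\varepsilon:=c_0\Delta(d/m)/m$, with $c_0\le1/16$. Since $\Delta(d/m)\le d\log(ev)$, we have $\varepsilon\le c_0\log(ev)/v$. It follows that $\varepsilon\le1/16$ and $e/\varepsilon\ge\sqrt{ev}$. The latter gives $\Delta(\varepsilon)\ge\Delta(d/m)/2$, so $m\varepsilon\le2c_0\Delta(\varepsilon)$. For $c_0$ small enough, Theorem 11(ii) applies. ∎

### 6.2 Tightness of the other guarantees

**Theorem 13** *(i) Let $1\le a\le b$ and $M,\rho>0$. There are $\mathcal I_n$ and $B$ satisfying A1, a loss satisfying A3, and a distribution $\mathcal D$ such that, for every $m$,*
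$$\mathbb E\sup_{\alpha\in\mathcal H_B}\big(L^\ell_{\mathcal D}(\alpha)-L^\ell_S(\alpha)\big)\ge c\min\Big\{M,\ \frac{\rho a}{\sqrt m},\ \sqrt{\frac{M\rho b}m}\Big\}.$$

*(ii) Let $100\le a\le b$ and $m\ge d$. There are $\mathcal I_n$ and $B$ satisfying A1 with the following property. For every learning algorithm, there is a distribution on which some $\beta\in\mathcal H_B$ has $\Lambda\beta(x)=y$ almost surely, and the algorithm has expected classification error at least $d/(50(m+1))$.*

**Proof** Let $n=k$ be a power of two, $\zeta>0$ and $B:=2\zeta k$. Then $\kappa B=2\zeta k$ and $\theta B\le2\zeta\sqrt k$. For any signs $s_i$, Lemma 4 with $v=\zeta\sum_is_i\mathbf h_i$ gives $\alpha\in\mathcal H_B$ such that $\Lambda\alpha(\mathbf h_i)=\zeta s_i$ for all $i$.

(i) Take $2\zeta:=\min\{M/\rho,a\}$. Let $k$ be the largest power of two not exceeding $\min\{a^2/(2\zeta)^2,\ b/(2\zeta)\}$, so that A1 holds. Let $\ell(z)$ be $M/2-\rho z$ clipped to $[0,M]$. Let $x$ be uniform on the $\mathbf h_i$, and $y$ an independent uniform sign.

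Let $Y_i$ be the sum of the labels observed at $\mathbf h_i$. The best signs give a gap of $\frac{\rho\zeta}m\sum_i|Y_i|$. With $\nu:=m/k$, we have $\mathbb EY_i^2=\nu$ and $\mathbb EY_i^4\le\nu+3\nu^2$. By Hölder's inequality,
$$\mathbb E|Y_i|\ge\frac{(\mathbb EY_i^2)^{3/2}}{(\mathbb EY_i^4)^{1/2}}\ge\frac12\min\{\nu,\sqrt\nu\}.$$
The expected gap is thus at least $\frac{\rho\zeta}2\min\{1,\sqrt{k/m}\}$. We conclude by noting that $2\rho\zeta=\min\{M,\rho a\}$ and, since $b\ge a$, that $\rho\zeta\sqrt k\ge c\min\{\rho a,\sqrt{M\rho b}\}$.

(ii) We follow the classical argument of Ehrenfeucht et al. (1989). Take $\zeta=1$, and let $k$ be the largest power of two not exceeding $d/4$. Then A1 holds, and $k-1\ge d/9$. Give mass $1/(m+1)$ to each of $\mathbf h_2,\dots,\mathbf h_k$, and the rest to $\mathbf h_1$. Choose the labels of the $k$ points uniformly at random.

Each of the $k-1$ light points is unobserved with probability $(1-\frac1{m+1})^m\ge1/e$. It is then misclassified with probability at least $1/2$. For some labeling, the expected error is therefore at least $\frac{k-1}{2e(m+1)}\ge\frac d{50(m+1)}$. ∎

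Part (i) matches Theorem 5, together with the trivial bound $M$. Part (ii) matches Theorem 9 with $V=\mathcal H$, for both losses.

### 6.3 Comparison with the Random Kitchen Sinks

Rahimi and Recht (2009) use predictors of the same form, with $|\phi|\le1$ and the constraint $\|\alpha\|_\infty\le B$. When $K(w,w)\le1$, their class contains $\Lambda\mathcal H_B$, and $\kappa\le1$. The linear dependence on $B$ does not extend to their class.

Indeed, let $p$ be uniform on $\{-1,1\}^k$, let $\mathcal X=\{1,\dots,k\}$, and let $\phi(w,i)=w_i$. For a sign vector $s$, the weight function $\alpha(w)=B\operatorname{sign}\langle s,w\rangle$ satisfies
$$s_i\Lambda\alpha(i)=\frac Bk\,\mathbb E|\langle s,w\rangle|\ge\frac B{\sqrt{3k}}.$$
So $\lfloor B^2/3\rfloor$ points are shattered with margin 1. For $m\ge B^2\ge6$, the proof of Theorem 13(ii) forces an error of order $B^2/m$ on separable distributions. The corresponding rate for RKHS weightings is $B/m$.

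## 7 Future and limitations

**Worst-case tightness.** The dimension in our lower bounds depends on the parameters of the bound. A fixed instantiation may admit better guarantees. We have not shown that the dependence on $\delta$ is optimal, and Theorem 11 does not cover $a<100$ or $\varepsilon>1/16$.

**Constants.** The constants of Theorems 5 and 9 are small, but those of Theorems 6 and 11 are not. We ran no experiments.

**Finite expansions.** The uniform bounds cover any number of sampled parameters. Theorem 9, however, compares with the best weight function in $V$, and does not say how many parameters make that benchmark small. Because of the factor 8, it is not an excess risk bound.

## 8 Conclusion

The assumption that makes an RKHS weighting well defined also limits its capacity to $\min\{\theta^2B^2,\kappa B\}$. We derived the corresponding Lipschitz, margin and leave-one-out bounds, and showed with decision stumps that they are optimal up to constants in the stated ranges. In those ranges, any further gain beyond constants at a fixed confidence level must use more information than $\theta$, $\kappa$ and $B$.

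## Appendix A. Proofs

**Proof of Lemma 8** Let $i\in I$. Since $\mu_i<U$, Equation (6) gives $\langle\alpha,\psi_i\rangle\ge1$. If $\mu_i$ were 0, then $\alpha$ would also solve the problem without term $i$, contradicting $\langle\alpha^i,\psi_i\rangle\le0$. So $\mu_i>0$ and $\langle\alpha,\psi_i\rangle=1$. We can therefore choose $t_i\in(0,1]$ such that $\beta_i:=t_i(\alpha-\alpha^i)$ satisfies $\langle\beta_i,\psi_i\rangle=1$. Define the matrix $A_{ij}:=\langle\beta_i,\psi_j\rangle$ for $i,j\in I$.

Write $\alpha^i=\sum_{j\ne i}\mu^i_j\psi_j$, with multipliers satisfying the analogue of Equation (6). Since $t_i\le1$,
$$\|\beta_i\|^2\le\langle\beta_i,\alpha-\alpha^i\rangle=\mu_i+\sum_{j\ne i}(\mu_j-\mu_j^i)\langle\beta_i,\psi_j\rangle.$$
Every term of the sum is nonpositive, because a multiplier cannot increase when the corresponding margin increases.

For $j\in I\setminus\{i\}$, we can say more, since $\langle\alpha,\psi_j\rangle=1$. If $A_{ij}<0$, then $\langle\alpha^i,\psi_j\rangle>1$ and $\mu^i_j=0$. If $A_{ij}>0$, then $\mu_j^i=U\ge2\mu_j$. In both cases, the term is at most $-\mu_j|A_{ij}|$. Hence
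$$\|\beta_i\|^2\le\gamma_i\mu_i,\qquad\text{where }\gamma_i:=1-\sum_{j\in I\setminus\{i\}}\frac{\mu_j}{\mu_i}|A_{ij}|.\tag{8}$$
As $\beta_i\ne0$, we have $0<\gamma_i\le1$.

We claim that $\det A\ge\prod_i\sqrt{\gamma_i}$. This is clear if $|I|=1$. Otherwise, consider the matrix $(A_{ij}\mu_j/\mu_i)$, which is similar to $A$. Its row $i$ is a convex combination of the vectors $\mathbf e_i\pm(1-\gamma_i)\mathbf e_j$ with $j\ne i$, where $(\mathbf e_j)$ is the standard basis. By multilinearity of the determinant, it suffices to treat matrices with rows $\mathbf e_i\pm(1-\gamma_i)\mathbf e_{\pi(i)}$, where $\pi:I\to I$ is a map without fixed points.

A permutation contributes to such a determinant only if it agrees with $\pi$ on a union of cycles of $\pi$ and fixes all other indices. The determinant is therefore
$$\prod_{\text{cycles }O}\Big(1\pm\prod_{i\in O}(1-\gamma_i)\Big)\ge\prod_{\text{cycles }O}\max_{i\in O}\gamma_i\ge\prod_{i\in I}\sqrt{\gamma_i}.$$
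The last step holds because the cycles are disjoint and have length at least 2. This proves the claim.

Finally,
$$\begin{aligned}\prod_i\gamma_i\le(\det A)^2&\le\det G\cdot\det\big(\langle\beta_i,\beta_j\rangle\big)_{i,j\in I}&&\text{(Cauchy–Binet, Cauchy–Schwarz)}\\&\le\det G\prod_i\|\beta_i\|^2&&\text{(Hadamard)}\\&\le\det G\prod_i\gamma_i\mu_i.&&\text{(Equation (8))}\end{aligned}$$
Dividing by $\prod_i\gamma_i$ gives the result. ∎

**Proof of Lemma 10** Resampling one draw increases $Y$ by at most 1. It does so only if the new draw falls in the first cell that attained the minimum, which has probability $q$. The Efron–Stein inequality therefore gives $\operatorname{Var}Y\le\nu$.

Let $X_1,\dots,X_m$ be the draws and $E_1,\dots,E_N$ the cells. Set $\eta:=\min\{1,\sqrt{\log N/(2\nu)}\}$, and define
$$f_j:=1-\eta(\mathbb 1_{E_j}-q)\ge0,\qquad Z:=\frac1N\sum_{j=1}^N\prod_{l=1}^mf_j(X_l).$$
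We have $\mathbb Ef_j=1$ and $\mathbb Ef_j^2\le1+\eta^2q$. For $j\ne j'$, we have $\mathbb Ef_jf_{j'}=1-\eta^2q^2\le1$. So $\mathbb EZ=1$, and
$$\operatorname{Var}Z\le\frac{e^{\eta^2\nu}-1}N\le\frac{\eta^2\nu\,e^{\eta^2\nu}}N\le\frac{\eta^2\nu}{\sqrt N}\le\frac{\eta^2\nu}4.$$
In the $j$th term of $\mathbb E[YZ]$, bound $Y$ by the count of cell $j$. Since $q\le1/16$, this gives
$$\mathbb E[YZ]\le\nu\big(1-\eta(1-q)\big)\le\nu-\tfrac{15}{16}\eta\nu.$$
By the Cauchy–Schwarz inequality,
$$\mathbb EY\le\mathbb E[YZ]+\sqrt{\operatorname{Var}Y\operatorname{Var}Z}\le\nu-\tfrac7{16}\eta\nu.$$
The first claim follows, because $7/(16\sqrt2)>1/4$.

For the second claim, let $W$ be the number of empty cells. Then $\mathbb EW=N(1-q)^m\ge Ne^{-2\nu}\ge\sqrt N\ge4$. Since $(1-2q)^m\le(1-q)^{2m}$, we have $\operatorname{Var}W\le\mathbb EW$. Chebyshev's inequality gives $\Pr[W=0]\le1/4$. ∎

## References

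- J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
- G. Blanchard, O. Bousquet and P. Massart. Statistical performance of support vector machines. *Annals of Statistics*, 2008.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- G. Dubé and M. Marchand. RKHS weightings of functions. Preprint, 2023.
- G. Dubé, M. Marchand and F. LeBlanc. Using RKHS weight functions in random feature models. *TMLR*, 2026.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*, 2021.
- S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
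- J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.
- K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- D. McAllester. Simplified PAC-Bayesian margin bounds. *COLT*, 2003.
- A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. *NIPS 21*, 2009.
- S. Sabato, N. Srebro and N. Tishby. Distribution-dependent sample complexity of large margin learning. *JMLR*, 2013.
- V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.
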